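# Stabilization and Tracking at a Prescribed Rate for an Unstable Heat Equation with an Unknown Sign-Changing Control Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design an output feedback for a one-dimensional unstable heat equation whose unknown control coefficient may vary in time, pass through zero and change sign infinitely often. The coefficient is a measurable factor with unknown positive upper and lower bounds, times an unknown member of a given family that is σ-compact in $L^1_{\rm loc}$ and consists of bounded, almost everywhere nonzero functions. The convection parameter, the reaction coefficient and a bounded input disturbance are also unknown. The diffusivity is known, and only the temperature at the unactuated end is measured, without noise. For any prescribed decay function, one time-varying controller gives a unique closed-loop solution that decays at this rate. The input is bounded if the control coefficient stays away from zero. Driven by the tracking error alone, the same controller tracks every reference that is uniformly Gevrey of order two with radius above $1/\sqrt2$, and this threshold is exact. We also prove that no Lipschitz controller handles all sign patterns.

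## 1. Introduction

The heat that a boundary actuator delivers per unit of command is seldom known accurately, and it need not be constant. In this paper we ask how little must be known about it. We study the system

$$
\begin{cases}
w_t(x,t)=w_{xx}(x,t)+\lambda(x)w(x,t), & x\in(0,1),\ t>0,\\
w_x(0,t)=-qw(0,t),\quad w_x(1,t)=b(t)u(t)+d(t),\\
y(t)=w(0,t),
\end{cases}\tag{1.1}
$$

with state $w$, input $u$ and measurement $y$. The parameter $q\in\mathbb R$, the reaction coefficient $\lambda\in C^1[0,1]$, the disturbance $d\in L^\infty(0,\infty)$ and the control coefficient $b$ are all unknown.

The closest work is that of Feng and Du [1]. They take $\lambda=0$, $d=0$, a known $q>0$ and a constant $b$ of known sign, and they measure both $w(0,t)$ and $w(1,t)$. Their stabilization theorem [1, Theorem 3.1] gives a weak closed-loop solution that tends to zero in $L^2(0,1)$, with no rate. For a known reference $r$ with $\sup_{t,j}|r^{(j)}(t)|<\infty$, they obtain a square integrable tracking error.

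Karafyllis, Krstic and Chrysafi [2] identify a constant positive control coefficient and a constant reaction coefficient from the full state, and obtain exponential convergence. When $b$ is known, output feedback can cope with an unknown $q$ [3], with input disturbances [4, 5], and with references generated by an exosystem [6]. Funnel control gives prescribed accuracy for collocated outputs and their integrals [7, 8]. For finite-dimensional systems, an unknown control direction has been treated by Nussbaum gains [9], and a time-varying one by periodic switching functions [10] and high-frequency dither [11]. We know of no published result that stabilizes (1.1) when an unknown $b(t)$ keeps changing sign.

We allow every coefficient of the form

$$
b(t)=a(t)c(t),\qquad a>0,\quad a,\ 1/a\in L^\infty(0,\infty),\quad c\in\mathcal P. \tag{1.2}
$$

The designer knows neither $a$, nor its bounds, nor $c$. Only the family $\mathcal P$ is given, and it satisfies

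**(P)** $\mathcal P$ is a countable union of compact subsets of $L^1_{\rm loc}[0,\infty)$, and each $c\in\mathcal P$ is essentially bounded and nonzero almost everywhere.

The family $\{1,-1\}$ already covers every coefficient in [1]. Other examples are:

- all nonzero trigonometric polynomials;
- all $\pm1$-valued functions whose number of jumps in $[0,t]$ grows at most exponentially;
- any countable set of bounded, almost everywhere nonzero functions, even ones that change sign in every interval.

Under (1.2) and (P) we prove uniqueness and decay at any prescribed rate, using one sensor. The price is that our controller, unlike that of [1], is time-varying and has gains that grow without bound. As in [1], the measurement is exact.

Several ingredients are borrowed. The change of variables is the classical transformation operator [12]. The observer is a causal form of the mollification method for the sideways heat equation [13]. The planned trajectories are the flatness-based null controls of Martin, Rosier and Rouchon [14]. Feedback that oscillates in the output and in time is familiar from [10, 11], and a logarithmic phase appears in [15]. The new step is a moving barrier (Lemma 6.3), which shows that such a feedback traps the temperature for merely measurable $b$, with an amplitude independent of the frequency.

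Section 2 presents the observer, Section 3 the stabilizer and the main theorem, and Section 4 the tracking results. The proofs are in Sections 5, 6 and 7, respectively. Section 8 concludes, and the Appendix contains the heat kernel estimates.

We write $\mathcal H=L^2(0,1)$, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ for supremum norms. The measure of a set $E$ is $|E|$, and $s_+=\max\{s,0\}$. Solutions are weak: $w\in C([0,\infty);\mathcal H)\cap L^2_{\rm loc}([0,\infty);H^1)$ and, for all $\phi\in H^1(0,1)$,

$$
\frac{d}{dt}\langle w,\phi\rangle+\langle w_x,\phi'\rangle-qw(0,t)\phi(0)-\langle\lambda w,\phi\rangle=(bu+d)\phi(1).
$$

For a smooth function on an interval we set

$$
[r]_R=\sup_{t,\ j\ge0}\frac{R^{2j}|r^{(j)}(t)|}{(2j)!}.
$$

Leibniz' rule and $\binom ji\le\binom{2j}{2i}$ give

$$
[r_1r_2]_R\le\tfrac43[r_1]_{2R}[r_2]_R. \tag{1.3}
$$

## 2. Observer design

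We first move all the unknowns to the actuated end. Let $\Gamma$ solve, on $0\le s\le x\le1$,

$$
\Gamma_{xx}+\lambda(x)\Gamma=\Gamma_{ss},\qquad \Gamma_s(x,0)=0,\qquad \Gamma(x,x)=-q-\frac12\int_0^x\lambda, \tag{2.1}
$$

and define

$$
(\mathcal T\phi)(x)=\phi(x)+\int_0^x\Gamma(x,s)\phi(s)\,ds,\qquad
\mathcal L\phi=-\Gamma(1,1)\phi(1)-\int_0^1\Gamma_x(1,s)\phi(s)\,ds .
$$

We write $\|\mathcal L\|$ for the norm of $\mathcal L$ on $C[0,1]$. By Lemma 5.1, $z=\mathcal T^{-1}w$ satisfies $z(0,t)=y(t)$ and

$$
z_t=z_{xx},\qquad z_x(0,t)=0,\qquad z_x(1,t)=f(t), \tag{2.2}
$$

with the flux

$$
f=bu+d+\mathcal Lz. \tag{2.3}
$$

The operators $\mathcal T$ and $\mathcal L$ are unknown and are used only in the analysis.

Fix $\varphi\ge0$ with support in $[1/3,2/3]$, integral one, and $[\varphi]_R<\infty$ for every $R$. A multiple of $\exp\{-[(t-\frac13)(\frac23-t)]^{-2}\}$, extended by zero, will do, since it is Gevrey of order $3/2$. Put $\varphi_\tau(s)=\tau^{-1}\varphi(s/\tau)$. The observer is the linear filter

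$$
\hat z_\tau(x,t)=\int_0^\tau\Big[\sum_{j=0}^\infty\frac{x^{2j}}{(2j)!}\varphi_\tau^{(j)}(s)\Big]y(t-s)\,ds. \tag{2.4}
$$

It uses neither the input nor any plant parameter.

**Theorem 2.1.** *Let $0<\tau\le1/2$ and $k\le t\le k+1$. Let $z$ be a continuous solution of (2.2) on $[k-1,t]$ with bounded flux $f$, and let $y=z(0,\cdot)$. Then*

$$
\hat z_\tau(x,t)=\int_0^\tau\varphi_\tau(s)z(x,t-s)\,ds, \tag{2.5}
$$

*and, with an absolute constant $C_1$,*

$$
\|\hat z_\tau(\cdot,t)-z(\cdot,t)\|_\infty\le C_1\sqrt\tau\,\big(\|z(\cdot,k-1)\|_\infty+\|f\|_{L^\infty(k-1,t)}\big). \tag{2.6}
$$

**Remark 2.1.** In the setting of [1] we have $\Gamma=-q$ and $\mathcal L\phi=q\phi(1)$. Then (2.5) gives

$$
b\int_0^\tau\varphi_\tau(s)u(t-s)\,ds=\partial_x\hat z_\tau(1,t)-q\hat z_\tau(1,t).
$$

One window in which the integral is nonzero thus determines a constant $b$ exactly, without persistent excitation. Our controller does not use this identity.

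## 3. Observer-based stabilizer

On each unit time interval we plan a trajectory from the estimated state to zero, and force the actuated end to follow the plan.

Let $S(t)$ be the Neumann heat semigroup on $(0,1)$ and let $\chi(t)=\int_t^\infty\varphi$. For $\phi\in C[0,1]$ define $(\mathcal Z\phi)(\cdot,0)=\phi$ and

$$
(\mathcal Z\phi)(x,t)=\sum_{j=0}^\infty\frac{x^{2j}}{(2j)!}\frac{d^j}{dt^j}\big[\chi(t)\,(S(t)\phi)(0)\big],\qquad 0<t\le1. \tag{3.1}
$$

Let $g_k\ge1$ and $\nu_k\ge2$ be tuning parameters. We set $u=0$ on $[0,2)$. For $t\in[k,k+1)$, $k=2,3,\dots$, we set

$$
\begin{cases}
\hat z=\hat z_{\tau_k},\qquad \tau_k=\nu_k^{-4},\\
Z(x,t)=\big(\mathcal Z\hat z(\cdot,k)\big)(x,t-k),\\
\sigma(t)=\hat z(1,t)-Z(1,t),\\
u(t)=g_k\,\sigma(t)\cos\big(\nu_k\ln|\sigma(t)|+\nu_k^2t\big),
\end{cases}\tag{3.2}
$$

with $u=0$ when $\sigma=0$. The curves of constant phase in the $(t,\sigma)$-plane move towards $\sigma=0$. Whichever sign $b$ has, the flux $bu$ points inwards on half of them.

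**Theorem 3.1.** *Let $\mathcal P$ satisfy (P), and let $\varepsilon:[0,\infty)\to(0,1]$ be continuous. There are sequences $g_k,\nu_k$, depending only on $\mathcal P$ and $\varepsilon$, with the following property.*

*For all $q\in\mathbb R$, $\lambda\in C^1[0,1]$, $b$ as in (1.2), $d\in L^\infty(0,\infty)$ and $w(\cdot,0)=w_0\in\mathcal H$, the closed loop (1.1), (3.2) has a unique solution, and*

$$
\|w(\cdot,t)\|_\infty\le C\varepsilon(t)\big(\|w_0\|_{\mathcal H}+\|d\|_\infty\big),\qquad t\ge1. \tag{3.3}
$$

*The same bound holds for $\|w(\cdot,t)\|_{\mathcal H}$ for all $t\ge0$. If moreover $\operatorname{ess\,inf}|b|>0$, then*

$$
|u(t)|\le C\big(\varepsilon(t)\|w_0\|_{\mathcal H}+\|d\|_\infty\big),\qquad t\ge0. \tag{3.4}
$$

*The constant $C$ depends on $q,\lambda,b$ and the controller, but not on $w_0$, $d$ or $t$.*

**Remark 3.1.** Put

$$
\theta_k=\min\Big\{\frac1k,\ \min_{[0,k+2]}\varepsilon\Big\}. \tag{3.5}
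$$

For $\mathcal P=\{1,-1\}$ the proof shows that one may take $g_k=k/\theta_k$ and $\nu_k=g_k^3$.

**Remark 3.2.** The lower bound on $|b|$ cannot be dropped from (3.4). Take $q=0$, $\lambda=0$, $d=1$ and $b=\sin t$, so that $\frac{d}{dt}\int_0^1w\,dx=u\sin t+1$. Suppose that $\|w(\cdot,t)\|_{\mathcal H}\to0$. Integrating over $[n\pi,n\pi+h]$ and letting $n\to\infty$ gives $h\le\|u\|_\infty h^2/2$ for all $h>0$. Hence $u$ is unbounded.

The compactness in (P) cannot be dropped either. A *Lipschitz controller* is a map from continuous functions $w$ on $[0,1]\times[0,\infty)$ to locally bounded measurable inputs $u$ such that, for each $T$ and some $L_T$,

$$
|u_1(t)-u_2(t)|\le L_T\sup_{s\le t}\|w_1(\cdot,s)-w_2(\cdot,s)\|_\infty,\qquad t\le T.
$$

Such a controller may use the full state and may know $q$. The controller (3.2) is of this type.

**Theorem 3.2.** *Let $q>0$, $\lambda=0$ and $d=0$. For every Lipschitz controller there are a smooth $w_0$ and a coefficient $b$ with values $\pm1$ and finitely many jumps in each bounded interval, such that $\|w(\cdot,k)\|_{\mathcal H}\to\infty$ as $k\to\infty$.*

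## 4. Performance output tracking

We now want $w(0,t)$ to follow a reference $r$. We call $r$ *admissible* if (2.2) has a bounded continuous solution $p$ on $[0,\infty)$, with bounded flux $f_p$, such that $p(0,t)=r(t)$ for $t\ge1$. We then put

$$
v=\mathcal Tp,\qquad N_r=\sup|p|+\|f_p\|_\infty.
$$

By Lemma 5.1, these are exactly the signals that (1.1) can produce for $t\ge1$ with a bounded continuous state and a bounded boundary flux.

We keep the controller (3.2) and replace $y$ in (2.4) by the error $e(t)=w(0,t)-r(t)$. No other information about $r$ is used.

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, and with the same $g_k,\nu_k$, let $r$ be admissible. Then the error feedback loop has a unique solution, and for $t\ge1$*

$$
|w(0,t)-r(t)|\le\|w(\cdot,t)-v(\cdot,t)\|_\infty\le C\varepsilon(t)\big(\|w_0\|_{\mathcal H}+\|d\|_\infty+N_r\big).
$$

*If $\operatorname{ess\,inf}|b|>0$, then $\|u\|_\infty\le C(\|w_0\|_{\mathcal H}+\|d\|_\infty+N_r)$.*

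The next result makes admissibility explicit. It is a supremum-norm counterpart of the Hilbert space description of trackable outputs by Davron and Lissy [16], to whom the sharp Gevrey description is due.

**Theorem 4.2.**

*(i) If $[r]_R<\infty$ on $[0,\infty)$ for some $R>1/\sqrt2$, then $r$ is admissible, with $N_r\le C_R[r]_R$.*

*(ii) There is a periodic $r$ with $[r]_{1/\sqrt2}<\infty$ such that no solution of (1.1) that is bounded on $[0,1]\times[1,\infty)$ satisfies $\frac1T\int_1^T|w(0,t)-r(t)|\,dt\to0$, whatever the input.*

The references of [1] have $[r]_R<\infty$ for every $R$, so they are covered by (i).

## 5. Proof of Theorem 2.1

We first justify the change of variables.

**Lemma 5.1.** *Problem (2.1) has a $C^2$ solution, and $\mathcal T$ is an isomorphism of $\mathcal H$, of $C[0,1]$ and of $H^1(0,1)$. The function $w=\mathcal Tz$ solves (1.1) if and only if $z$ solves (2.2), (2.3).*

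*Proof.* On the triangle $\xi,\eta\ge0$, $\xi+\eta\le1$, successive approximation gives a unique continuous solution of

$$
U(\xi,\eta)=-q-\frac12\int_0^\xi\lambda-\frac12\int_0^\eta\lambda-\int_0^\xi\!\!\int_0^\eta\lambda(\xi'+\eta')U(\xi',\eta')\,d\eta'd\xi'.
$$

It is $C^2$ because $\lambda\in C^1$, and symmetric by uniqueness. Hence $\Gamma(x,s)=U(\frac{x+s}2,\frac{x-s}2)$ solves (2.1).

The Volterra operators $\mathcal T$ and $\mathcal T^*$ are invertible on $\mathcal H$ and on $C[0,1]$. Their integral parts map $\mathcal H$ boundedly into $H^1$, so they are invertible on $H^1$ as well. Also $(\mathcal T^*\phi)(1)=\phi(1)$.

Let $z\in C^2[0,1]$ with $z'(0)=0$, and let $w=\mathcal Tz$. Integration by parts and (2.1) give

$$
w''+\lambda w=\mathcal Tz'',\qquad w'(0)=-qw(0),\qquad w'(1)=z'(1)-\mathcal Lz.
$$

Therefore, for $\phi\in H^1$,

$$
\langle w',\phi'\rangle-qw(0)\phi(0)-\langle\lambda w,\phi\rangle=\langle z',(\mathcal T^*\phi)'\rangle-\phi(1)\mathcal Lz .
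$$

By density this holds for all $z\in H^1$. The two weak formulations are thus equivalent. ∎

*Proof of Theorem 2.1.* Put $m_j(x)=\int_0^\tau\varphi_\tau^{(j)}(s)z(x,t-s)\,ds$. The weak form of (2.2) gives $m_j''=m_{j+1}$ and $m_j'(0)=0$. By Taylor's formula,

$$
m_0(x)=\sum_{j<n}m_j(0)\frac{x^{2j}}{(2j)!}+\int_0^x\frac{(x-s)^{2n-1}}{(2n-1)!}m_n(s)\,ds .
$$

The remainder is at most $\|\varphi_\tau^{(n)}\|_\infty\sup|z|/(2n)!$, which tends to zero because $[\varphi_\tau]_2<\infty$. This proves (2.5).

Let $t-\tau\le t'\le t$, and use the representation (A.1) with initial time $k-1$. Since $t'-(k-1)\ge1/2$, the semigroup term changes by at most $C\tau\|z(\cdot,k-1)\|_\infty$ between $t'$ and $t$. By Lemma A.1(ii) with $\mu=A$ and $h=\tau$, the integral term changes by at most $C_*\sqrt\tau\|f\|_{L^\infty(k-1,t)}$. Averaging against $\varphi_\tau$ gives (2.6). ∎

## 6. Proofs of Theorems 3.1 and 3.2

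We need four lemmas. The first is the construction of [14], in the norms used here.

**Lemma 6.1.** *For $\phi\in C[0,1]$, the function $Z=\mathcal Z\phi$ is a continuous solution of (2.2) on $[0,1]$ with $Z(\cdot,0)=\phi$ and $Z(\cdot,1)=0$. Moreover $\sup|Z|+\|Z_x(1,\cdot)\|_\infty\le C_0\|\phi\|_\infty$, where $C_0$ depends only on $\varphi$.*

*Proof.* Write $S(t)\phi=\sum_{n\ge0}\phi_ne^{-n^2\pi^2t}\cos n\pi x$, where $|\phi_n|\le2\|\phi\|_\infty$. For $0<t\le1/3$ we have $\chi=1$, and exchanging the absolutely convergent sums in (3.1) gives $Z=S(t)\phi$. On this interval the flux is zero and $|Z|\le\|\phi\|_\infty$.

The inequality $(n\pi)^{2j}\le(2j)!\,4^{-j}e^{2n\pi}$ gives $[(S(\cdot)\phi)(0)]_2\le C\|\phi\|_\infty$ on $[1/4,1]$. By (1.3), the $j$-th term of (3.1) is at most $C4^{-j}\|\phi\|_\infty$ there. The series can therefore be differentiated termwise, which gives the equation and the bound. Finally, $\chi=0$ for $t\ge2/3$. ∎

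For a closed-loop solution and $k\ge2$ we put

$$
x_k=\|z(\cdot,k)\|_\infty,\qquad X_k=\max_{k-1\le t\le k}\|z(\cdot,t)\|_\infty+\|f\|_{L^\infty(k-1,k)},
$$

$$
\Theta_k=\|d\|_\infty+x_k+X_k/g_k,\qquad N=\|w_0\|_{\mathcal H}+\|d\|_\infty .
$$

**Lemma 6.2.** *For any tuning parameters and any $b\in L^\infty$, the closed loop has a unique solution, which is continuous for $t>0$. For each $T$ there is $C_T$, independent of $w_0$ and $d$, such that $\|z\|_{\mathcal H}+|u|\le C_TN$ on $[0,T]$ and $\|z\|_\infty+|f|\le C_TN$ on $[1,T]$.*

*Proof.* On $[0,2]$ the problem is linear. It has a unique weak solution, and $\|z\|_{\mathcal H}\le CN$. By (A.1) and (A.2),

$$
\|z(\cdot,t)\|_\infty\le Ct^{-1/4}N+C\int_0^t(t-s)^{-1/2}\|z(\cdot,s)\|_\infty\,ds .
$$

The singular Gronwall inequality [17, Lemma 7.1.1] gives $\|z(\cdot,t)\|_\infty\le Ct^{-1/4}N$. Continuity for $t>0$ follows from (A.1).

Suppose the solution is known up to time $k\ge2$. Any weak continuation to $[k,k+1]$ has $y\in L^2$, hence bounded $u$, and is continuous by the same argument. It is thus a fixed point in $C([0,1]\times[k,k+1])$ of the map defined by (A.1), (2.3) and (3.2). Conversely, a fixed point is a solution.

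The function $\sigma\mapsto\sigma\cos(\nu\ln|\sigma|+\vartheta)$ has Lipschitz constant at most $1+\nu$, and $\sigma(t)$ is a bounded causal linear function of $y$. The kernel in (A.1) is integrable in time. So the map is a contraction in the norm $\sup_te^{-\alpha t}\|z(\cdot,t)\|_\infty$ for large $\alpha$. It sends zero to a function bounded by $C_k(X_k+\|d\|_\infty)$, and the fixed point obeys a bound of the same form. Induction on $k$ completes the proof. ∎

The next lemma is the main step. Let $\delta_0=(1280\,C_*)^{-2}$, with $C_*$ from Lemma A.1.

**Lemma 6.3.** *Let $M,g,\kappa\ge1$. Let $\mathcal C\subset L^1(0,1)$ be a compact set of functions with $|c|\le M$ and*

$$
M^4\kappa^2\,\big|\{t:|c(t)|<240M\kappa/g\}\big|\le\delta_0\qquad\text{for all }c\in\mathcal C. \tag{6.1}
$$

*Then there is $\nu_*$ such that the following holds for all $\nu\ge\nu_*$, $c\in\mathcal C$, measurable $a$ with $1/M\le a\le M$, $\vartheta\in\mathbb R$, $\ell>0$ and $T\le1$. Let $\zeta$ be a continuous solution of (2.2) on $[0,T]$ with flux*

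$$
acu+F,\qquad u=g\sigma\cos(\nu\ln|\sigma|+\nu^2t+\vartheta),
$$

*where*

$$
\|\zeta(\cdot,0)\|_\infty\le\ell,\qquad |F(t)|\le\kappa\ell,\qquad |\sigma(t)-\zeta(1,t)|\le\frac{\ell}{3\nu}.
$$

*Then $|\zeta|\le3\ell$ on $[0,1]\times[0,T]$.*

*Proof.* Dividing $\zeta,\sigma,F$ by $\ell$ changes only $\vartheta$, so we take $\ell=1$. The feedback is odd in $\sigma$, so it suffices to prove $\zeta\le3$. Assume $\nu\ge42$ and put

$$
\beta=\frac{80M\kappa}{g},\qquad A=6M^2g,\qquad h=\frac{2\pi}{\nu^2},\qquad t_j=jh .
$$

We call the intervals $[t_j,t_{j+1})\cap[0,1]$ cells. We construct a barrier $Y+V$ and compare $\zeta$ with it, in four steps.

*(1) The part $Y$, which absorbs the roughness and the zeros of $c$.* Fix $\mu\in(0,A/2]$ with $C_*\sqrt{4\pi A\mu}\le1/9$. Let $\eta\in(0,1)$, to be fixed below. By compactness there is a finite set of Lipschitz functions, bounded by $M$, such that for each $c\in\mathcal C$ one of them, $c^\circ$, satisfies

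$$
\|\rho\|_{L^1(0,1)}\le\eta,\qquad\text{where }\rho=3Mg|c-c^\circ|\le A .
$$

Call a cell bad if the integral of $\rho$ over it exceeds $\mu h$. There are at most $\eta/(\mu h)$ bad cells. Let $B$ be their union. Define three nonnegative functions on $[-1,1]$:

- $\psi_1=4Mg(2\beta-|c^\circ|)_+$ on $[0,1]$, and $\psi_1(t)=\psi_1(0)(1+t/\eta)_+$ for $t<0$;
- $\psi_2=\rho$ on $[0,1]\setminus B$, and $\psi_2=0$ elsewhere;
- $\psi_3=\big(A-\frac\mu h\operatorname{dist}(t,B)\big)_+$, with $\psi_3=0$ if $B$ is empty.

Let $\psi=\psi_1+\psi_2+\psi_3$. Let $Y=Y_\psi\ge0$ be the solution of (2.2) with flux $\psi$ and zero state at time $-1$. Note that $\psi\ge\psi_1+\rho$ on $[0,1]$.

We have $\psi_1\le640M^2\kappa$. If $\psi_1(t)>0$ and $t\ge0$, then $|c(t)|<3\beta$ or $|c(t)-c^\circ(t)|>\beta$. The second set has measure at most $\eta/(3Mg\beta)\le\eta$. Each bad cell contributes at most $2A^2h/\mu$ to $\int\psi_3$. Lemma A.1(i) therefore gives

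$$
Y\le C_*\Big(640M^2\kappa\sqrt{|\{|c|<3\beta\}|+2\eta}+\sqrt{A\eta}+\sqrt{2A^3\eta}/\mu\Big).
$$

By (6.1), the right side is at most $1/2$ when $\eta=0$. We fix $\eta>0$, independently of $c$ and $\nu$, so that

$$
0\le Y\le1. \tag{6.2}
$$

The integral of $\psi_2$ over any interval of length $h$ is at most $2\mu h$. The function $\psi_3$ has Lipschitz constant $\mu/h$, and $\psi_3(-1)=0$ for large $\nu$. By Lemma A.1(ii), each of $Y_{\psi_2}$ and $Y_{\psi_3}$ varies over a cell by at most $C_*\sqrt{2A\mu h}\le1/(9\nu)$. The Lipschitz constant of $\psi_1$ is bounded independently of $c$ and $\nu$, so $Y_{\psi_1}$ varies over a cell by $O(\nu^{-2})$. We can thus fix $\nu_*\ge42$ so that, for $\nu\ge\nu_*$ and $t$ in the $j$-th cell,

$$
|Y(1,t)-Y(1,t_j)|\le\frac1{3\nu},\qquad |c^\circ(t)-c^\circ(t_j)|<\beta. \tag{6.3}
$$

*(2) The part $V$, which follows a curve of constant phase.* Let $s_j\in\{1,-1\}$ satisfy $s_jc^\circ(t_j)\ge0$, and put $Q_j=\frac32+Y(1,t_j)\in[\frac32,\frac52]$. Choose $P_j\in[Q_j,Q_je^{2\pi/\nu})$ with $\cos(\nu\ln P_j+\nu^2t_j+\vartheta)=-s_j$. On the $j$-th cell let $P(t)=P_je^{-\nu(t-t_j)}$. Then

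$$
\cos(\nu\ln P(t)+\nu^2t+\vartheta)=-s_j,\qquad |P(t)-Q_j|\le\tfrac52(e^{2\pi/\nu}-1)\le\frac{18}\nu. \tag{6.4}
$$

On this cell define

$$
\gamma(t)=Q_j-P(t)+\frac{21}\nu,\qquad V(x,t)=\frac32+\frac{21}\nu-\gamma(t)e^{-\nu(1-x)} .
$$

We have $3/\nu\le\gamma\le39/\nu$ and $\gamma'=\nu P\le3\nu\le\nu^2\gamma$. Hence

$$
1\le V\le2,\qquad V_t\ge V_{xx},\qquad V_x(0,t)\le0,\qquad V_x(1,t)\ge-39. \tag{6.5}
$$

At the start of a cell $\gamma\le21/\nu$. At the end of a full cell $\gamma\ge21/\nu$, because $\nu h=2\pi/\nu$. So $V$ can only jump upwards at the times $t_j$. Finally,

$$
(Y+V)(1,t)=P(t)+Y(1,t)-Y(1,t_j). \tag{6.6}
$$

*(3) The flux near contact.* Put $E=\zeta-Y-V$. Let $t$ lie in the $j$-th cell, and suppose that $0<E(1,t)\le1/(3\nu)$. By (6.3), (6.6) and the hypothesis on $\sigma$, we have $|\sigma-P|\le1/\nu$. By (6.4), both $\sigma$ and $P$ lie in $[1,3]$. Thus $|\nu\ln\sigma-\nu\ln P|\le1$. Since $\cos1>1/2$,

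$$
s_ju\le-g/2,\qquad |u|\le3g .
$$

It follows that

$$
acu+F+39\le ac^\circ u+40\kappa+\rho .
$$

If $|c^\circ(t)|\ge\beta$, then $c^\circ(t)$ has sign $s_j$ by (6.3), so $ac^\circ u\le-g\beta/(2M)=-40\kappa$. If $|c^\circ(t)|<\beta$, then $ac^\circ u+40\kappa\le4Mg\beta\le\psi_1(t)$. In both cases, for almost every such $t$,

$$
acu+F\le\psi-39\le\psi+V_x(1,t). \tag{6.7}
$$

*(4) Comparison.* Suppose that $E(\cdot,t_j)\le0$. This holds for $j=0$ because $V\ge1$. Testing the equations with $E_+$ and using (6.5), we get on the $j$-th cell

$$
\frac12\frac d{dt}\|E_+\|_{\mathcal H}^2\le\big(acu+F-\psi-V_x(1,t)\big)E_+(1,t).
$$

By (6.7), the right side is nonpositive as long as $E(1,t)\le1/(3\nu)$. Hence $E\le0$ up to the first time at which $E(1,t)=1/(3\nu)$. Since $E$ is continuous on the cell, there is no such time. So $E\le0$ on the cell, and the upward jump of $V$ gives $E(\cdot,t_{j+1})\le0$. By induction, (6.2) and (6.5), $\zeta\le Y+V\le3$ up to time $T$. ∎

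**Lemma 6.4.** *Let $M\ge1$ and $K=M^2(5+4C_0)$. Fix $k\ge2$, write $g=g_k$ and $\nu=\nu_k$, and let $1/g\le\theta\le1$. Suppose that $\mathcal C$ satisfies the hypotheses of Lemma 6.3 with $\kappa=K/\theta$, and that*

$$
\nu\ge\max\{\nu_*,\ 3C_1(g^2+2Kg)\}. \tag{6.8}
$$

*If $\|\mathcal L\|\le M$, $1/M\le a\le M$ and $c(k+\cdot)|_{(0,1)}\in\mathcal C$, then*

$$
x_{k+1}\le3\theta\Theta_k,\qquad X_{k+1}\le3Kg\theta\Theta_k, \tag{6.9}
$$

*and, for $k\le t<k+1$,*

$$
\|z(\cdot,t)\|_\infty\le C_0x_k+(3+C_0)\theta\Theta_k,\qquad |u(t)|\le4g\theta\Theta_k. \tag{6.10}
$$

*Proof.* Take any $\Theta>\Theta_k$ and put $\ell=\theta\Theta$. Then $\ell\le\Theta\le g\ell$ and $X_k\le g^2\ell$. The function $\zeta=z-Z$ solves (2.2) with flux $bu+F$, where

$$
F=d+\mathcal Lz-Z_x(1,\cdot).
$$

Also $\sigma-\zeta(1,\cdot)=(\hat z-z)(1,\cdot)$.

At $t=k$, (2.6) and (6.8) give $\|\zeta(\cdot,k)\|_\infty\le C_1\nu^{-2}g^2\ell\le\ell$. By Lemma 6.1,

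$$
\sup|Z|+\|Z_x(1,\cdot)\|_\infty\le C_0(x_k+\ell)\le2C_0\Theta. \tag{6.11}
$$

Since $\sigma(k)=0$, there is a largest $t^*\in(k,k+1]$ such that $|\sigma|\le4\ell$ and $|\zeta|\le4\ell$ on $[k,t^*]$. On this interval

$$
|z|\le(4+2C_0)\Theta\le Kg\ell,\qquad |F|\le K\Theta=\kappa\ell,\qquad |f|\le4M^2g\ell+K\Theta\le2Kg\ell. \tag{6.12}
$$

By (2.6) and (6.8) again,

$$
|\sigma-\zeta(1,\cdot)|\le C_1\nu^{-2}(g^2+2Kg)\ell\le\frac{\ell}{3\nu}.
$$

Lemma 6.3 now gives $|\zeta|\le3\ell$, and hence $|\sigma|<4\ell$, on $[k,t^*]$. By continuity, $t^*=k+1$. Since $Z(\cdot,k+1)=0$, the claims follow from these bounds, (6.11) and (6.12), on letting $\Theta\downarrow\Theta_k$. ∎

*Proof of Theorem 3.1.* We first choose the parameters. For each integer $M\ge1$, let $\mathcal P_M$ consist of those $c$ with $|c|\le M$ that lie in one of the first $M$ compact sets in (P). These sets are compact, increase with $M$ and exhaust $\mathcal P$. Put

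$$
\mathcal C_{M,k}=\{c(k+\cdot)|_{(0,1)}:c\in\mathcal P_M\},\qquad \mathcal C'_{M,k}=\{c\in\mathcal C_{M,k}:|c|\ge1/M\}.
$$

Both are compact in $L^1(0,1)$. As $\beta\downarrow0$, the continuous functionals $c\mapsto\int_0^1(2-|c|/\beta)_+$ decrease to zero at each point of $\mathcal C_{M,k}$. By Dini's theorem,

$$
\sup_{c\in\mathcal C_{M,k}}|\{|c|<\beta\}|\to0\qquad(\beta\downarrow0).
$$

Let $\theta_k$ be given by (3.5), and write $K_M=M^2(5+4C_0)$. We can therefore choose a nondecreasing sequence $g_k\ge1/\theta_k$ such that, for every $M\le k$:

- (a) condition (6.1) holds for $\mathcal C_{M,k}$ with $g=g_k$ and $\kappa=K_M/\theta_k$;
- (b) $\theta'_{M,k}:=240M^2K_M/g_k\le1$.

With $\kappa=K_M/\theta'_{M,k}$ the threshold in (6.1) equals $1/M$, so (6.1) also holds for $\mathcal C'_{M,k}$. We choose $\nu_k$ to satisfy (6.8) in all these $2k$ cases. The choices depend only on $\mathcal P$ and $\varepsilon$.

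Now fix a plant. Existence and uniqueness follow from Lemma 6.2. Take $M$ with $\|\mathcal L\|\le M$, $1/M\le a\le M$ and $c\in\mathcal P_M$. For all large $k$, Lemma 6.4 applies with $\theta=\theta_k$. Since $g_{k+1}\ge g_k$, (6.9) gives

$$
\Theta_{k+1}\le\|d\|_\infty+3(1+K_M)\theta_k\Theta_k. \tag{6.13}
$$

Choose $k_0$ so that, for $k\ge k_0$, this holds and $3(1+K_M)\theta_k\le1/2$. By Lemma 6.2,

$$
\Theta_k\le\Theta_{k_0}+2\|d\|_\infty\le CN,\qquad k\ge k_0.
$$

For $k>k_0$ and $k\le t<k+1$, (6.9), (6.10) and (3.5) yield

$$
\|z(\cdot,t)\|_\infty\le C(\theta_{k-1}+\theta_k)N\le2C\varepsilon(t)N .
$$

On $[0,k_0+1]$ we use Lemma 6.2 and the positive minimum of $\varepsilon$. Since $w=\mathcal Tz$, this proves the state estimates.

If $\operatorname{ess\,inf}|b|>0$, we choose $M$ so that also $|c|\ge1/M$. For large $k$ we apply Lemma 6.4 to the same solution with $\theta=\theta'_{M,k}$ and $\mathcal C'_{M,k}$. Together with (6.13), this gives on $[k,k+1)$

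$$
|u(t)|\le960M^2K_M\Theta_k\le C(\|d\|_\infty+\theta_{k-1}N).
$$

Lemma 6.2 covers the remaining times, and (3.4) follows.

The argument uses Lemma 6.4 only for large $k$. If $\mathcal P=\{1,-1\}$ and $g_k=k/\theta_k$, then $3\beta\le1$ in both applications once $k$ is large. In Lemma 6.3 we may then take $c^\circ=c$, $\psi=0$ and $\nu_*=42$. Condition (6.8) holds for $\nu_k=g_k^3$ and large $k$, which proves Remark 3.1. ∎

*Proof of Theorem 3.2.* Let $\alpha>0$ solve $\alpha\tanh\alpha=q$, and take $w_0(x)=\cosh\alpha(1-x)$. The contraction argument of Lemma 6.2 gives a unique closed-loop solution for every $b$ with $|b|=1$. It also bounds $w$ and $u$ on bounded intervals, uniformly in $b$. The moment $m(t)=\langle w(\cdot,t),w_0\rangle$ satisfies

$$
\dot m=\alpha^2m+bu,\qquad m(0)>0 .
$$

Suppose $b$ has been fixed on $[0,k)$ and $m(k)>0$. On $[k,k+1)$ try the square waves $b_n(t)=(-1)^{\lfloor nt\rfloor}$, with solutions $w_n=\mathcal Tz_n$ and inputs $u_n$. Their fluxes are uniformly bounded, so the $z_n$ are equicontinuous by (A.1) and Lemma A.1(ii). Along a subsequence $w_n$ converges uniformly, and then so does $u_n$, by the Lipschitz property. Since $b_n\to0$ weakly in $L^2(k,k+1)$,

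$$
\int_k^{k+1}e^{\alpha^2(k+1-s)}b_n(s)u_n(s)\,ds\to0
$$

along this subsequence. Some $b_n$ therefore gives $m(k+1)\ge e^{\alpha^2/2}m(k)$. We keep it and continue by induction. Then $m(k)\to\infty$. ∎

## 7. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* By Lemma 5.1, $v=\mathcal Tp$ solves (1.1) with boundary flux $f_p-\mathcal Lp$. Hence $w-v$ solves (1.1) with input $u$ and the bounded disturbance $d-f_p+\mathcal Lp$. Its value at $x=0$ equals $e(t)$ for $t\ge1$, and the controller reads no measurement before $t=3/2$. Theorem 3.1, applied to $w-v$, gives all the claims. ∎

*Proof of Theorem 4.2.* (i) Extend $\tilde r=(1-\chi)r$ by zero to $\mathbb R$. It equals $r$ for $t\ge1$, and $[\tilde r]_R\le C[r]_R$ by (1.3). Take $\varrho\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\varrho(\cdot-n)=1$. For $n\ge0$, let $p_n(x,\cdot)$ be the image of $\tilde r$ under the Fourier multiplier

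$$
m_n(x,\omega)=\varrho(\sqrt{|\omega|}-n)\cosh(x\sqrt{i\omega}),
$$

which is smooth and compactly supported in $\omega$. Each $p_n$ is a bounded smooth solution of the heat equation with $\partial_xp_n(0,t)=0$.

For $n\ge2$ put $j=\lfloor R(n-1)/2\rfloor$. Then $p_n$ is the image of $\tilde r^{(j)}$ under the multiplier $m=(i\omega)^{-j}m_n$. It is supported in $(n-1)^2\le|\omega|\le(n+1)^2$, a set of measure $8n$, and there

$$
|m|+|\partial_\omega m|\le Ce^{n/\sqrt2}(n-1)^{-2j}.
$$

We use $\|\mathcal F^{-1}m\|_{L^1}\le C(\|m\|_{L^2}+\|\partial_\omega m\|_{L^2})$ and Stirling's formula to get

$$
\sup|p_n|\le C\sqrt n\,e^{n/\sqrt2}\frac{(2j)!}{(R(n-1))^{2j}}[\tilde r]_R\le Cn\,e^{-(R-1/\sqrt2)n}[r]_R .
$$

The derivatives $\partial_xp_n$ and $\partial_x^2p_n=\partial_tp_n$ obey the same bound with an extra factor $Cn^2$. Thus $p=\sum_np_n$ solves (2.2), and $\sup|p|+\sup|p_x|\le C_R[r]_R$. The partial sums of $p(0,\cdot)$ converge to $\tilde r$ as tempered distributions, so $p(0,\cdot)=\tilde r$.

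(ii) Let $R=1/\sqrt2$ and

$$
r(t)=\sum_{n\ge1}n^{-1/2}e^{-R\sqrt n}\cos nt .
$$

The sum of a unimodal function over the positive integers is at most its integral plus its maximum on $[1,\infty)$. Hence

$$
|r^{(j)}|\le\int_0^\infty s^{j-1/2}e^{-R\sqrt s}\,ds+\sup_{s\ge1}s^je^{-R\sqrt s}\le\Big(\frac2R+1\Big)\frac{(2j)!}{R^{2j}},
$$

so $[r]_R<\infty$.

Suppose that a bounded solution $w$ tracks $r$ in the mean, and let $z=\mathcal T^{-1}w$. Test (2.2) with $\phi_n(x)=\sinh(\sqrt{in}(1-x))/\sqrt{in}$. Since $\phi_n(1)=0$, the flux drops out:

$$
\frac d{dt}\Big(e^{-int}\int_0^1z\phi_n\,dx\Big)=e^{-int}\big(z(1,t)-\cosh(\sqrt{in})\,z(0,t)\big).
$$

Average over $[2\pi,2\pi J]$ and let the integer $J$ tend to infinity. The mean of $e^{-int}z(1,t)$ converges to

$$
\tfrac12n^{-1/2}e^{-\sqrt{n/2}}\cosh\sqrt{in}.
$$

Since $|\cosh\sqrt{in}|\ge\sinh\sqrt{n/2}$, this number has modulus at least $n^{-1/2}/8$. Bessel's inequality gives $\sum_n1/(64n)\le\sup_{t\ge1}|z(1,t)|^2$, a contradiction. ∎

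## 8. Conclusions

For control coefficients satisfying (1.2) and (P), one controller stabilizes (1.1) and tracks every admissible reference at a prescribed rate. Compared with [1], it needs neither a constant $b$, nor the sign of $b$, nor the value of $q$, nor the sensor at the actuated end, nor the derivatives of the reference. It also tolerates an unknown reaction term and any bounded input disturbance. Two facts make this possible: the far-end temperature determines short time averages of the transformed state whatever the flux, and the oscillating feedback admits a barrier whatever the local sign of $b$.

Theorem 3.2, Theorem 4.2(ii) and Remark 3.2 show that the restrictions on the sign patterns, on the reference and, for a bounded input, on $\inf|b|$ cannot simply be removed. We do not claim that (P) is necessary. The gains grow without bound, the constant $C$ may be very large, and we have proved no robustness to measurement noise or to an error in the diffusivity.

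## Appendix

The solution of (2.2) is

$$
z(\cdot,t)=S(t-t_0)z(\cdot,t_0)+\int_{t_0}^tH(\cdot,t-s)f(s)\,ds,\qquad H(x,t)=\frac1{\sqrt{\pi t}}\sum_{n\in\mathbb Z}e^{-(x-1-2n)^2/4t}. \tag{A.1}
$$

For $0<t\le2$ we have the standard bounds

$$
0\le H\le Ct^{-1/2},\qquad |H_t|\le Ct^{-3/2},\qquad \|S(t)\phi\|_\infty\le\min\{\|\phi\|_\infty,\ Ct^{-1/4}\|\phi\|_{\mathcal H}\}. \tag{A.2}
$$

Also $\|\partial_tS(t)\phi\|_\infty\le C\|\phi\|_\infty$ for $t\ge1/2$.

**Lemma A.1.** *Let $\psi$ be measurable on $[-1,1]$ with $|\psi|\le A$, and let $Y_\psi(\cdot,t)=\int_{-1}^tH(\cdot,t-s)\psi(s)\,ds$. There is an absolute constant $C_*$ such that:*

*(i) $|Y_\psi|\le C_*\sqrt{A\|\psi\|_{L^1}}$.*

*(ii) Let $\mu,h>0$. Suppose either that $\mu\le A$ and $\int_I|\psi|\le\mu h$ for every interval $I$ of length at most $h$, or that $\psi(-1)=0$ and $\psi$ has Lipschitz constant $\mu/h$. Then*

$$
\|Y_\psi(\cdot,t)-Y_\psi(\cdot,t')\|_\infty\le C_*\sqrt{A\mu h}\qquad\text{whenever }0\le t-t'\le h .
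$$

*Proof.* (i) Splitting the integral at $s=t-\delta$ gives $|Y_\psi|\le C(A\sqrt\delta+\|\psi\|_{L^1}/\sqrt\delta)$. Take $\delta=\|\psi\|_{L^1}/A$.

(ii) In the first case, by (i), the interval $[t'-h,t]$ contributes at most $C\sqrt{A\mu h}$ to each of $Y_\psi(\cdot,t)$ and $Y_\psi(\cdot,t')$. For $s\in[t'-(n+1)h,\,t'-nh]$ with $n\ge1$, (A.2) gives

$$
|H(x,t-s)-H(x,t'-s)|\le Ch(nh)^{-3/2}.
$$

These intervals together contribute at most $C\mu\sqrt h\le C\sqrt{A\mu h}$ to the difference.

In the second case, $\partial_tY_\psi=\int_{-1}^tH(\cdot,t-s)\psi'(s)\,ds$. Put $\delta=Ah/\mu$. The part $s>t-\delta$ is at most $C\mu\sqrt\delta/h$. The remaining part, if there is one, is at most $CA/\sqrt\delta$ after an integration by parts. Thus $|\partial_tY_\psi|\le C\sqrt{A\mu/h}$, and we integrate from $t'$ to $t$. ∎
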